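# Energy Peak Shaving with Networks of Lossy Storage

Claude

*Autonomous unpublished manuscript*

## Abstract

A client who is billed for peak usage can lower the bill by storing energy. Johnson, Bar-Noy, Liu and Feng showed that with one perfectly efficient battery, and with the peak demand known in advance, the optimal competitive ratio for peak reduction over $n$ timeslots is the harmonic number $H_n$. We show that a logarithmic ratio holds for arbitrary directed *networks* of batteries, with conversion losses, speed limits and unrestricted charging of one battery from another. We assume that the batteries start full and do not self-discharge, and that the network and the peak demands are known in advance.

For a fixed network of size $N$ with one meter and no free sources elsewhere, we give a deterministic $O(\log(nN))$-competitive algorithm. For any number of batteries on a common bus the ratio is $O(\log n+\log\log(4/\eta_{\min}))$, where $\eta_{\min}$ is the lowest efficiency. For several meters whose peaks are to be lowered in given proportions, it is $O(\log(nN\Delta))$, where $\Delta$ is the ratio of known upper and lower bounds on the optimal saving. Each of the terms $\log n$, $\log N$ and $\log\Delta$ is necessary. The ratio can become polynomial if line capacities are revealed online or if the batteries start empty.

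**Keywords:** online algorithms, competitive analysis, peak shaving, energy storage, generalized flow

## 1. Introduction

The electricity bill of a large client contains a charge proportional to its highest request in the billing period. A battery reduces this charge by supplying energy when demand is high and refilling when it is low. The difficulty is that the controller does not know how long a period of high demand will last, and one high request undoes the work of the whole month.

Johnson, Bar-Noy, Liu and Feng [1] measured an online algorithm by the amount by which it lowers the peak. Without advance information, they showed, the best ratio for a bounded battery is $n$. If the peak demand is announced, the best ratio drops to $H_n$. Their proof concerns one lossless battery of unlimited speed. They conjectured that the guarantee survives conversion loss, and listed speed limits, self-discharge and multi-dimensional demands as further directions. Behind these questions is a more basic one. Is the logarithmic ratio a property of peak shaving, or only of an idealized battery?

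With one battery, a choice of request determines everything else. With several, the algorithm must also decide where energy should be kept. A fast, small battery may catch a short surplus and pass it to a slow, large one, which later refills a third battery near another meter. Each transfer loses energy and occupies a line, and its value depends on demands not yet seen. An offline schedule may use long chains of such transfers. We show that an online algorithm can compete with all of them, with no dependence on their length or their losses.

### 1.1. Contributions

Our main result (Theorem 4.11) is a deterministic algorithm with competitive ratio
$$24\,\lceil \log_2(12\,nN\Delta)\rceil$$
on any directed network with $N$ nodes and lines. The batteries start full and do not self-discharge. The line parameters and the peak demands are known in advance, as are positive bounds on the optimal saving whose ratio is $\Delta$. Demands and free sources are adversarial. The algorithm solves two linear programs per timeslot.

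For one meter, fixed lines and no free sources at other nodes, suitable bounds with $\Delta=n$ can be computed from the network and the peak demand. Thus such networks of polynomial size have ratio $O(\log n)$, which is the order already forced by one ideal battery. Table 1 summarizes the results.

| setting | upper bound | worst-case lower bound |
|---|---|---|
| fleet on one bus, any number of batteries | $O(\log n+\log\log(4/\eta_{\min}))$ | $H_n$ [1] |
| network, proportional savings | $O(\log(nN\Delta))$ | each of $\Omega(\log n)$, $\Omega(\log N)$, $\Omega(\log\Delta)$ |
| network, sum of $q$ peak charges, no peak raised | $O(q\log(nN\Delta))$ | $\Omega(q\log n)$ for $q\le n^{1/3}$ |
| network, line capacities revealed online | | $\Omega(\sqrt n)$ |
| network, batteries start empty | | $\Omega(N)$ |

Table 1: Competitive ratios for peak reduction.

Two ideas lead to the upper bound. First, the algorithm reserves lines and battery space in future timeslots, along routes that may run backward as well as forward in time. A backward step means that a battery advances energy now against a delivery already reserved.

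Second, the analysis uses all the dual prices that these reservations generate. Each node and timeslot is quoted a price many times, once in every slot up to its own. We smooth each such sequence of quotes separately. The smoothing preserves inequalities between neighboring nodes, so it loses a factor of 4 once for the whole network instead of once per transfer.

**Examples.** The model covers a supercapacitor paired with a chemical battery, several buildings sharing storage over private lines, and equipment with scheduled outages. It also covers a supply chain whose warehouses are joined by routes with limited capacity and spoilage. Our constant is large, and the result concerns the order of growth. In particular, we do not prove the conjecture of [1] that its own threshold algorithms keep the exact ratio $H_n$ under loss.

### 1.2. Related Work

The closest work is [1], from which we take the problem and the objective. Like the algorithms there, and like the $\alpha$-policy of Hunsaker et al. [2], ours aims at a fixed fraction of the optimum for the input seen so far. Mo, Lin, Chen and Qin [3, 4] found optimal online algorithms for one store with a discharge limit that is never recharged. They need only bounds on demand, and compute their ratios by linear-fractional programming. Bibbens et al. [5] study purchasing a fixed quantity under online prices and a peak charge.

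Zachary et al. [6] study heterogeneous fleets under the objective of unserved energy. A greedy rule is optimal without foresight when the stores only discharge. They show that cross-charging can be necessary. When recharging is allowed, they give heuristics for stores of a common efficiency, with conditions for their optimality. We know of no earlier logarithmic guarantee for peak reduction with a heterogeneous rechargeable fleet or network.

Local balancing algorithms for adversarial networks go back to Awerbuch and Leighton [7]. They tolerate unpredictable links, but need buffers larger than the optimum's by a factor that grows with path length [8]. Proposition 4.3 shows, in the spirit of that literature, that such a loss is unavoidable in our problem when lines are unpredictable.

We borrow several tools. Exponential prices come from online routing [9], and have been used on space-time graphs, for instance in [10]. Those requests come with a destination, whereas here neither the place nor the time at which stored energy will be needed is known. Our smoothing map is a multiplicative form of the *play operator* of hysteresis theory [11]. The $\log N$ lower bound adapts the halving argument of Azar, Naor and Rom [12].

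## 2. Network Model and Preliminaries

**Definition 2.1.** A *storage network* is a directed multigraph $(V,E)$, of size $N=|V|+|E|$. Node $v$ has a battery of capacity $B_v\ge0$. In timeslot $t\in\{1,\dots,n\}$, line $e$ has capacity $u_{e,t}\ge0$ and efficiency $\gamma_{e,t}\in(0,1]$. Of $y$ units sent into the line, $\gamma_{e,t}y$ arrive, in the same slot. All these parameters are finite and known in advance. The network is *fixed* if they do not depend on $t$.

A lossy battery with speed limits is a node joined to its bus by one line in each direction. Piecewise-linear convex losses are modeled by parallel lines.

Some nodes are *meters*, which can request energy from the power company. In slot $t$ each node reveals its effective demand $d_{v,t}$, that is, its demand less any free source. A meter has a known peak $D_v=\max_t d_{v,t}>0$ and a weight $a_v\ge0$, and at least one weight is positive. At other nodes $d_{v,t}\le0$, and we put $D_v=a_v=0$.

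**Definition 2.2.** A *schedule* consists of flows $y_{e,t}\in[0,u_{e,t}]$ and battery levels $b_{v,t}\in[0,B_v]$, where $b_{v,t}$ is the level at the start of slot $t\le n+1$. Write
$$\mathrm{net}_{v,t}(y)=\sum_{e\text{ into }v}\gamma_{e,t}\,y_{e,t}-\sum_{e\text{ out of }v}y_{e,t}.$$
Requests $r_{v,t}\ge0$, which are zero at non-meters, must satisfy
$$r_{v,t}+b_{v,t}-b_{v,t+1}+\mathrm{net}_{v,t}(y)\ge d_{v,t}.$$
The *saving* is the largest $\sigma$ such that $r_{v,t}\le D_v-\sigma a_v$ for all $v,t$.

Surplus may be discarded. The batteries start full, so any choice of $b_{v,1}$ is available. With one meter of weight 1, the saving is the peak reduction of [1]. An online algorithm fixes its actions in slot $t$ before seeing later demands. It is *$c$-competitive* if its saving is always at least $1/c$ times the optimal saving.

Call $h_{v,t}=D_v-d_{v,t}\ge0$ the *headroom*, and put $a_{v,t}=a_v$. Taking each request equal to $D_v-\sigma a_v$ gives the following.

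**Observation 2.1.** *For $0\le\sigma\le\min_{a_v>0}D_v/a_v$, a schedule admits requests with saving at least $\sigma$ if and only if*
$$b_{v,t}-b_{v,t+1}+\mathrm{net}_{v,t}(y)+h_{v,t}\ \ge\ \sigma a_{v,t}\qquad\text{for all }v,t. \tag{2.1}$$

We work with (2.1). Our upper bound allows the $a_{v,t}\ge0$ to vary with $t$ and to be revealed online together with the $h_{v,t}$. Since $h\ge0$, multiplying a schedule and $\sigma$ by a factor in $[0,1]$ preserves (2.1).

**Range of the saving.** The algorithm is given numbers $0<S_{\min}\le S_{\max}$ between which the optimal saving lies. We write $\Delta=S_{\max}/S_{\min}$ and assume, without loss of generality, that $S_{\max}\le\min_{a_v>0}D_v/a_v$. One may always take this last quantity as $S_{\max}$. For $S_{\min}$ one may take the optimal saving for the input $h\equiv0$, if it is positive.

## 3. Offline Problem

**Definition 3.1.** Let $\sigma_T$ be the largest $\sigma\le S_{\max}$ for which some schedule satisfies (2.1) in slots $1,\dots,T$. Put $OPT=\sigma_n$.

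Each $\sigma_T$ is the value of a linear program, and $OPT$ is the optimal saving. We have
$$S_{\max}\ge\sigma_1\ge\dots\ge\sigma_n\ge S_{\min}.$$
For one battery, [1] bounds the optimum by averages over intervals. For networks we use prices instead. Write $x^+=\max(x,0)$.

**Lemma 3.1.** *Let $x_{v,t}\ge0$ for $1\le t\le T$, and let $x_{v,0}=0$. Then, with $t$ ranging over $1,\dots,T$,*
$$\sigma_T\sum_{v,t}a_{v,t}x_{v,t}\le\sum_{v,t}h_{v,t}x_{v,t}+\sum_{t}\sum_{e=(v,v')}u_{e,t}(\gamma_{e,t}x_{v',t}-x_{v,t})^++\sum_{v,t}B_v(x_{v,t}-x_{v,t-1})^+ .$$

*Proof.* Take a schedule attaining $\sigma_T$, multiply (2.1) by $x_{v,t}$, and sum. Line $e=(v,v')$ contributes $y_{e,t}(\gamma_{e,t}x_{v',t}-x_{v,t})$ in slot $t$. Battery $v$ contributes
$$\sum_t x_{v,t}(b_{v,t}-b_{v,t+1})=\sum_t b_{v,t}(x_{v,t}-x_{v,t-1})-x_{v,T}\,b_{v,T+1}.$$
Now use the bounds on $y$ and $b$. □

With one meter, the bounds on the saving require no additional information.

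**Lemma 3.2.** *Suppose the network is fixed, has one meter with weight 1 and peak $D$, and has no free sources at other nodes. Then either the optimal saving is always zero, or bounds with $\Delta=n$ can be computed from the network and $D$.*

*Proof.* Let $P$ be the largest $\sigma$ for which some one-slot flow $y$ satisfies $B_v+\mathrm{net}_v(y)\ge\sigma a_v$ for all $v$. In the slot where the peak occurs all headroom is zero, so the saving is at most $\min(P,D)$. Conversely, send $y/n$ in every slot and lower each battery by $B_v/n$. This satisfies (2.1) with $\sigma=P/n$. If $P>0$, take $S_{\max}=\min(P,D)$ and $S_{\min}=S_{\max}/n$. □

## 4. Online Problem

### 4.1. Lower Bounds

It suffices to consider deterministic algorithms. Schedules form a convex set and the saving is concave in the requests, so a randomized algorithm can be replaced by its expectation (compare [3]).

One full lossless battery already forces the ratio $H_n$ [1, Proposition 4.3]. We now show that the other two parameters are also needed, and that two of our assumptions cannot be dropped.

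All lines in this subsection are lossless, and have capacity 1 unless stated otherwise. In Propositions 4.1 and 4.2 every meter must attain its announced peak. To arrange this, we add a free source with lines of ample capacity to all meters. It is idle until an extra last slot, in which it covers the peak demand of every meter. Demands not mentioned are zero.

**Proposition 4.1.** *For every $k\ge1$, no online algorithm has ratio below $k/2$ on*

1. *a certain fixed network with $N=O(k2^k)$, $n=k+1$ and $\Delta=1$;*
2. *a certain fixed network with $N=O(k)$, $n=k+1$ and $\Delta=2^k$.*

*Proof.* For part 1, place unit batteries at the leaves of a complete binary tree of depth $k$. Each internal node $v$ of depth $i$ is a meter with $D_v=a_v=2^{k-i-1}$. It has a line from each of the $2^{k-i}$ batteries below it. No line enters a battery.

Let $v_0$ be the root. In slot $i+1$, meter $v_i$ has its peak demand, and $v_{i+1}$ is then chosen as the child with less energy remaining below it. An offline schedule serves $v_i$ entirely from the batteries below the other child, so $OPT=1$. If the online saving is $\sigma$, the average level below $v_{i+1}$ after slot $i+1$ is at least $\sigma/2$ less than the average below $v_i$ before it. Hence $k\sigma/2\le1$.

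For part 2, one unit battery has lines to meters $1,\dots,k$, where $D_i=a_i=2^i$. In input $\ell\le k$, meter $i$ has its peak demand in slot $i$ for each $i\le\ell$. The optimal saving is $1/(2^{\ell+1}-2)$, which lies in $[2^{-k-1},1/2]$. A $c$-competitive algorithm must therefore discharge at least $1/(2c)$ in slot $\ell$ of input $\ell$. Input $k$ agrees with input $\ell$ through that slot, so $k/(2c)\le1$. □

**Proposition 4.2.** *If the batteries start at a fraction $\kappa\in[0,1]$ of capacity, then for every $k$ there is a fixed network with $N=O(k)$, $n=3$ and $\Delta=1$ on which the ratio is at least $1/(\kappa+1/k)$.*

*Proof.* A free source has lines to $k$ unit batteries. Each battery has a line to its own meter, with $D_v=a_v=1$. The source supplies one unit in slot 1 and nothing later. Some battery of the online algorithm then holds at most $\kappa+1/k$, and its meter has demand 1 in slot 2. An offline schedule fills that battery and saves 1. □

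**Proposition 4.3.** *Suppose the line capacities for a slot are revealed only at its start. Then the ratio can be at least $k/2$ with $n=k(k+1)$, $N=O(k^2)$ and $\Delta=1$, even with one meter and constant demand.*

*Proof.* There are $2(k+1)$ unit batteries, a free source that supplies 2 units per slot, and a meter with weight 1 and demand 1. At any time each of the *ranks* $0,\dots,k$ is held by two batteries. The available lines join the two batteries of each rank in both directions, lead from the source to rank 0, and lead from rank $k$ to the meter.

After each slot, the adversary looks at the online algorithm's two batteries of each rank. The emptier one moves up a rank and the other moves down, except that a battery which would leave the range stays where it is. Each rank is again held twice.

Let $\Phi$ be the sum of rank times energy over all batteries. Initially $\Phi=k(k+1)$. If the online saving is $\sigma$, each slot lowers $\Phi$ by at least $k\sigma$. The moves from rank 0 raise $\Phi$ by at most 1, and those from other ranks do not raise it. So $nk\sigma\le k(k+1)+n$, which gives $\sigma\le2/k$.

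An offline schedule keeps at least one unit at each rank. In each slot it fills both batteries of rank 0, gathers one unit at each rank $1,\dots,k-1$ into the battery about to move up, and delivers one unit from rank $k$. This restores the invariant and saves 1. □

### 4.2. The Reservation Algorithm

**Definition 4.1.** The *expanded network* has nodes $(v,t)$ for $v\in V$ and $1\le t\le n$, and the following arcs.

- For each line $e=(v,v')$ with $u_{e,t}>0$, a *line arc* from $(v,t)$ to $(v',t)$, with capacity $u_{e,t}$ and efficiency $\gamma_{e,t}$.
- For each $v$ with $B_v>0$ and each $t<n$, a *forward arc* from $(v,t)$ to $(v,t+1)$ and a *backward arc* from $(v,t+1)$ to $(v,t)$. Both have capacity $B_v$ and efficiency 1.

All of these arcs have *time* $t$. An arc is *open* in slot $s$ if its time is at least $s$. We write $u_j$ and $\gamma_j$ for the capacity and efficiency of arc $j$. From now on, "battery" means a node with $B_v>0$.

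Let $g:\mathbb R\to\mathbb R$ be the piecewise-linear function with $g(k)=2^k$ at the integers. It is increasing and convex, and $g(x+1)=2g(x)$. Hence, for $0\le\delta\le1$,
$$g(x)\ge2^x,\qquad g(x+\delta)-g(x)\le\delta g(x),\qquad g(x)-g(x-\delta)\ge\delta g(x)/2. \tag{4.1}$$

The algorithm keeps a *load* $Y_j$ for each arc and a *debt* $z_v$ for each battery, all initially zero. These define the prices
$$w_j=\frac{g(Y_j/u_j)}{u_j},\qquad w_v=\frac{g(z_v/B_v)}{B_v}.$$
Battery $v$ sells energy at price $w_v$ and buys it at $w_v/4$.

In slot $s$ the algorithm solves the following program $LP_s$. Its variables are flows $\varphi_j\in[0,u_j]$ on the open arcs, and a withdrawal $\alpha_v$ and a deposit $\beta_v$ in $[0,B_v]$ for each battery. At other nodes $\alpha_v=\beta_v=0$. Here $\mathrm{net}_{v,t}(\varphi)$ is the net inflow to $(v,t)$ over all open arcs.

$$
\begin{aligned}
\textbf{min:}\quad&\sum_j w_j\varphi_j+\sum_v\Big(w_v\alpha_v-\frac{w_v}{4}\beta_v\Big)\\
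\textbf{s.t.:}\quad&\mathrm{net}_{v,s}(\varphi)+\alpha_v-\beta_v+h_{v,s}\ge a_{v,s}\,\sigma_s/8&&\text{for all }v,\\
&\mathrm{net}_{v,t}(\varphi)\ge0&&\text{for all }v\text{ and }t>s.
\end{aligned}
$$

The program involves no future demands. It always has a solution: take the slot-$s$ flows of a schedule attaining $\sigma_s$, with $\alpha_v=(b_{v,s}-b_{v,s+1})^+$ and all other variables zero.

Put $L=\lceil\log_2(12nN\Delta)\rceil$. Let $Y^{\to}_{v,t}$ and $Y^{\leftarrow}_{v,t}$ be the loads of the forward and backward arcs of battery $v$ with time $t$. These are taken to be zero for $t=0$ and $t=n$. The algorithm is as follows.

> **for** each timeslot $s$
>
> 1. compute $\sigma_s$ and an optimal solution $(\varphi,\alpha,\beta)$ of $LP_s$
> 2. $Y_j\leftarrow Y_j+\varphi_j$ for each open arc $j$
> 3. $z_v\leftarrow(z_v+\alpha_v-\beta_v)^+$ for each battery $v$
> 4. for each line arc $j$ with time $s$, send $Y_j/(3L)$ over its line
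> 5. set $b_{v,s+1}=(2LB_v-z_v+Y^{\to}_{v,s}-Y^{\leftarrow}_{v,s})/(3L)$ for each battery $v$
> 6. request $D_v-a_{v,s}\sigma_s/(24L)$ at each meter $v$

Arcs with time $s$ are never open again, so steps 4 and 5 use their final loads. The formula in step 5, read at $s=0$, gives $b_{v,1}=2B_v/3$. Call the algorithm *feasible* if $Y_j\le Lu_j$ and $z_v\le LB_v$ always hold.

**Theorem 4.4.** *If the algorithm is feasible, it produces a schedule and is $24L$-competitive.*

*Proof.* Feasibility puts the flows of step 4 within the line capacities and the levels of step 5 in $[0,B_v]$.

Add the constraints at node $(v,s)$ from $LP_1,\dots,LP_s$. With $y$ denoting the flows of step 4 and $\alpha_v,\beta_v$ taken from $LP_s$, we get
$$3L\,\mathrm{net}_{v,s}(y)+(Y^{\to}_{v,s-1}-Y^{\leftarrow}_{v,s-1})-(Y^{\to}_{v,s}-Y^{\leftarrow}_{v,s})+\alpha_v-\beta_v+h_{v,s}\ge a_{v,s}\sigma_s/8.$$
The debt grows by at least $\alpha_v-\beta_v$ in slot $s$. Step 5 therefore gives
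$$b_{v,s}-b_{v,s+1}+\mathrm{net}_{v,s}(y)+\frac{h_{v,s}}{3L}\ \ge\ \frac{a_{v,s}\sigma_s}{24L}. \tag{4.2}$$
Since $h_{v,s}\ge0$, the requests of step 6 suffice. Since $\sigma_s\ge OPT$, the saving is at least $OPT/(24L)$. □

### 4.3. Feasibility

Steps 1–3 are well defined whether or not the algorithm is feasible, and only they matter here. We regard arcs and batteries as traders and keep track of their income. Each trader's income is exponential in its load or debt. We then show that the total income is only polynomial.

Fix optimal dual multipliers $f^s_{v,t}\ge0$, for $t\ge s$, of the node constraints of $LP_s$. We call $f^s_{v,t}$ the *quote* for $(v,t)$ in slot $s$, and $p_{v,s}=f^s_{v,s}$ the *spot price*. For an open arc $j$ from node $A$ to node $A'$ of the expanded network, put
$$\lambda^s_j=\gamma_jf^s_{A'}-f^s_A .$$
The optimal primal solution minimizes the Lagrangian over the box constraints. So, with the prices in force at the start of slot $s$,
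$$
\begin{aligned}
(\lambda_j^s-w_j)\varphi_j&=u_j(\lambda_j^s-w_j)^+,\\
(p_{v,s}-w_v)\alpha_v&=B_v(p_{v,s}-w_v)^+,\\
(w_v/4-p_{v,s})\beta_v&=B_v(w_v/4-p_{v,s})^+ .
\end{aligned}\tag{4.3}
$$
Put $\pi_s=\sum_v a_{v,s}p_{v,s}$. Complementary slackness, summed over all node constraints, gives
$$\sum_j\lambda^s_j\varphi_j+\sum_vp_{v,s}(\alpha_v-\beta_v)+\sum_vp_{v,s}h_{v,s}=\sigma_s\pi_s/8. \tag{4.4}$$

**Definition 4.2.** Fix $T\le n$, and let a superscript $s$ indicate a value in slot $s$. The *incomes* of an arc and of a battery through slot $T$ are
$$I_j=1+\sum_{s\le T,\ j\text{ open}}\lambda_j^s\varphi_j^s,\qquad I_v=n+\sum_{s\le T}p_{v,s}(\alpha^s_v-\beta^s_v).$$
The *total income* is
$$G_T=\sum_jI_j+\sum_vI_v+\sum_{s\le T}\sum_vp_{v,s}h_{v,s}.$$
Let $\Lambda_j$ be the maximum of $0$ and all $\lambda_j^s$ with $s\le T$ and $j$ open in slot $s$.

Counting arcs and batteries, and summing (4.4), we have
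$$G_0\le3nN,\qquad G_T=G_0+\frac18\sum_{s\le T}\sigma_s\pi_s. \tag{4.5}$$

**Lemma 4.5.** *After slot $T$, every arc satisfies $g(Y_j/u_j)\le I_j$ and $u_j\Lambda_j\le I_j$.*

*Proof.* By (4.3), the arc earns $w_j^s\varphi_j^s+u_j(\lambda_j^s-w_j^s)^+$ in slot $s$. By (4.1), the first term is at least the increase in $g(Y_j/u_j)$. As $g(0)=1$,
$$I_j\ge g(Y_j/u_j)+\sum_su_j(\lambda_j^s-w_j^s)^+ .$$
This proves the first claim. Loads never decrease, so $u_jw^s_j\le g(Y_j/u_j)$ for all $s\le T$. The second claim then follows from $\lambda_j^s\le w_j^s+(\lambda_j^s-w_j^s)^+$. □

For a fixed battery we drop the subscript $v$ and index by time. Let $W_s$ be the value of $g(z/B)$ after slot $s$. Thus $W_0=1$, and the price in slot $s$ is $w_s=W_{s-1}/B$. Put
$$U=\sum_{s\le T}(W_s-W_{s-1})^+,\qquad\xi_s=(p_s-w_s)^+,\qquad\zeta_s=(w_s/4-p_s)^+ .$$

**Lemma 4.6.** *Every battery satisfies $I_v\ge(1+U)/2+B\sum_{s\le T}(\xi_s+\zeta_s)$. In particular, $W_T\le2I_v$.*

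*Proof.* By (4.3), the battery earns $w_s\alpha_s-w_s\beta_s/4+B(\xi_s+\zeta_s)$ in slot $s$. Also $\alpha_s>0$ requires $p_s\ge w_s$, and $\beta_s>0$ requires $p_s\le w_s/4$. So at most one of them is positive.

If $\beta_s=0$, then $0\le W_s-W_{s-1}\le w_s\alpha_s$ by (4.1).

If $\alpha_s=0$, let $x=z/B\ge0$ before the slot and $\delta=\beta_s/B$. Then $g(x-\delta)\ge1/2$, so
$$W_s=\max(1,g(x-\delta))\le g(x-\delta)+1/2.$$
By (4.1), $W_{s-1}-W_s\ge w_s\beta_s/2-1/2$.

In both cases
$$w_s\alpha_s-\frac{w_s\beta_s}4\ \ge\ (W_s-W_{s-1})^+-\frac12(W_{s-1}-W_s)^+-\frac14 .$$
Since $W_T\ge W_0$, the total decrease of $W$ is at most $U$. Summing gives
$$I_v\ge n-T/4+U/2+B\sum_s(\xi_s+\zeta_s).$$
Finally, $n-T/4\ge1/2$ and $W_T\le1+U$. □

In particular all incomes are positive, so each is at most $G_T$.

We would like to use the spot prices in Lemma 3.1. They fit the lines well, but they may fluctuate freely between a battery's buying and selling prices, which makes the last sum in that lemma too large. Smoothing each battery's spot prices over time would repair this, at the cost of spoiling the relations between neighbors. We instead smooth the successive quotes for each *fixed* node of the expanded network.

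**Definition 4.3.** For $x,f\ge0$ let $K(x,f)=\min(\max(x,f),4f)$, the point of $[f,4f]$ nearest to $x$. For each node $(v,t)$ put
$$x^0_{v,t}=0,\qquad x^s_{v,t}=K(x^{s-1}_{v,t},f^s_{v,t})\quad(1\le s\le t).$$
The *smoothed price* is $x_{v,t}=x^t_{v,t}$.

By construction,
$$p_{v,t}\le x_{v,t}\le4p_{v,t}. \tag{4.6}$$

**Lemma 4.7.** *Let $j$ be an arc from $A$ to $A'$ that is open in slot $s\le T$. Then $\gamma_jx^s_{A'}\le x^s_A+4\Lambda_j$.*

*Proof.* The map $K$ is nondecreasing in both arguments and positively homogeneous. It also satisfies $K(x+4\Lambda,f+\Lambda)\le K(x,f)+4\Lambda$ for $\Lambda\ge0$. The claim is trivial for $s=0$. For $s\ge1$ we have $\gamma_jf^s_{A'}\le f^s_A+\Lambda_j$, and the arc was open in all earlier slots. By induction,
$$\gamma_jx^s_{A'}=K(\gamma_jx^{s-1}_{A'},\gamma_jf^s_{A'})\le K(x^{s-1}_A+4\Lambda_j,\ f^s_A+\Lambda_j)\le x^s_A+4\Lambda_j. \qquad\square$$

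The next lemma shows that the same smoothing also controls fluctuation over time. This is where the backward arcs are needed.

**Lemma 4.8.** *Let $J_v$ be the set of forward and backward arcs of battery $v$, and let $x_{v,0}=0$. Then*
$$B_v\sum_{t\le T}(x_{v,t}-x_{v,t-1})^+\le4I_v+4\sum_{j\in J_v}I_j .$$

*Proof.* Write $x_t=x_{v,t}$, and let $\hat x_t=x^{t-1}_{v,t}$ be its value before the last quote. Thus $x_t=K(\hat x_t,p_t)$.

For $t\ge2$, let $\Lambda^\to_t$ and $\Lambda^\leftarrow_t$ be the values of $\Lambda_j$ on the forward and backward arcs between $(v,t-1)$ and $(v,t)$. For $t=1$ let both be zero. Lemma 4.7, applied in slot $t-1$, gives
$$x_{t-1}-4\Lambda^\leftarrow_t\le\hat x_t\le x_{t-1}+4\Lambda^\to_t. \tag{4.7}$$
This also holds for $t=1$, since $x_0=\hat x_1=0$. Put $m_t=(x_t-\hat x_t)^+$. Then
$$(x_t-x_{t-1})^+\le m_t+4\Lambda^\to_t. \tag{4.8}$$

To bound $\sum_tm_t$, use the potential $\psi_t=(w_t-x_t)^+$, with $w_0=\psi_0=0$. We claim that
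$$m_t+\psi_t\le(w_t-\hat x_t)^++\xi_t+4\zeta_t. \tag{4.9}$$
There are three cases.

- If $p_t\le\hat x_t\le4p_t$, then $x_t=\hat x_t$, and the left side is $(w_t-\hat x_t)^+$.
- If $\hat x_t<p_t$, then $x_t=p_t$, and the left side is $\max(p_t,w_t)-\hat x_t=w_t-\hat x_t+\xi_t$.
- If $\hat x_t>4p_t$, then $x_t=4p_t$, and the left side is $(w_t-4p_t)^+=4\zeta_t$.

By the left inequality of (4.7),
$$(w_t-\hat x_t)^+\le\psi_{t-1}+(w_t-w_{t-1})^++4\Lambda^\leftarrow_t .$$
Substitute this in (4.9) and sum over $t\le T$. The potential telescopes, and $B\sum_{t\le T}(w_t-w_{t-1})^+\le1+U$. Using Lemma 4.6,
$$B\sum_tm_t\le1+U+B\sum_t(\xi_t+4\zeta_t)+4B\sum_t\Lambda_t^\leftarrow\le4I_v+4B\sum_t\Lambda^\leftarrow_t .$$
Combine this with (4.8), and bound each $B\Lambda_j$ by $I_j$ using Lemma 4.5. □

**Lemma 4.9.** *Let $\Pi_T=\sum_{s\le T}\pi_s$. Then $\sigma_T\Pi_T\le4G_T$.*

*Proof.* Apply Lemma 3.1 to the smoothed prices. By (4.6), its left side is at least $\sigma_T\Pi_T$, and the first sum on its right is at most $4\sum h_{v,t}p_{v,t}$. By Lemmas 4.7 and 4.5, a line arc $j$ contributes at most $4u_j\Lambda_j\le4I_j$ to the second sum. Lemma 4.8 bounds the third sum. Each income is used at most once. □

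**Theorem 4.10.** *The algorithm is feasible.*

*Proof.* Put $Q_T=G_T-\sigma_T\Pi_T/8$. By Lemma 4.9,
$$\sigma_T\Pi_T/8\le G_T/2\le Q_T .$$
By (4.5), $Q_1=G_0$. With $\theta=\sigma_{T+1}/\sigma_T\in(0,1]$, the same identity gives
$$Q_{T+1}-Q_T=(\sigma_T-\sigma_{T+1})\Pi_T/8\le(1-\theta)Q_T .$$
So $Q_{T+1}\le(2-\theta)Q_T\le Q_T/\theta$. These factors telescope, and
$$G_T\le2Q_T\le2G_0\,\sigma_1/\sigma_T\le6nN\Delta .$$
By Lemmas 4.5 and 4.6, after slot $T$ every $g(Y_j/u_j)$ and $g(z_v/B_v)$ is at most $2G_T\le2^L$. Since $g(x)\ge2^x$, we have $Y_j\le Lu_j$ and $z_v\le LB_v$. □

Theorems 4.4 and 4.10, together with Lemma 3.2, prove the main result.

**Theorem 4.11.** *Consider any storage network of size $N$ that is known in advance and whose batteries start full. Given the peak demands and bounds $0<S_{\min}\le OPT\le S_{\max}$, the reservation algorithm is $24\lceil\log_2(12nN\Delta)\rceil$-competitive.*

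*If the network is fixed, has one meter and has no free sources at other nodes, then the peak demand alone suffices, and the ratio is $24\lceil\log_2(12n^2N)\rceil$.*

The proof also says how much equipment can replace a forecast.

**Corollary 4.12.** *Let the network be known and start full. Suppose supplies $h_{v,t}\ge0$ and loads $a_{v,t}\ge0$ arrive online, and some offline schedule serves all loads, in the sense of (2.1) with $\sigma=1$. Then an online algorithm serves all loads if the supplies are multiplied by 8 and all line and battery capacities by $24\lceil\log_2(12nN)\rceil$.*

*Proof.* Take $S_{\min}=S_{\max}=1$, run steps 1–5, and multiply (4.2) by $24L$. □

## 5. Fleets, Boundary Conditions and Tariffs

### 5.1. Arbitrarily Many Batteries on One Bus

A *fleet* is a set of batteries attached to a single meter. Battery $k$ has capacity $B_k$. In one slot it can deliver at most $P_k>0$ and store at most $C_k\ge0$. Storing one unit draws $1/\eta_k$ units from the bus. Batteries may charge one another through the bus.

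**Theorem 5.1.** *For $n\ge2$ and every initially full fleet with efficiencies at least $\eta_{\min}>0$, there is an $O(\log n+\log\log(4/\eta_{\min}))$-competitive algorithm, given the peak demand. The bound does not depend on the number of batteries, their capacities or their speeds.*

*Proof.* We weaken the fleet until it has few types, losing a constant factor in the optimum. Any schedule for the weaker fleet can be run on the original.

Simultaneous charging and discharging of a battery can be cancelled without harming (2.1), so assume it never occurs. Replace $P_k$ by $\min(P_k,B_k)$, then $B_k$ by $\min(B_k,nP_k)$, then $C_k$ by $\min(C_k,B_k)$. None of these steps changes the optimum, since a battery that starts with $nP_k$ needs no recharging. Now $P_k/B_k\in[1/n,1]$ and $C_k/B_k\le1$. We make three further changes.

1. If $C_k<B_k/n$, set $C_k=0$. Such a battery delivered at most $2B_k$ in total. So half of any schedule remains possible without charging these batteries.

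2. Lower $P_k$ and $C_k$ so that $P_k/B_k$ and each nonzero $C_k/B_k$ are rounded down to powers of 2. Again half of any schedule remains possible.

3. Round each $\eta_k$ down to a power of $\theta=n/(n+1)$. Given a schedule, multiply the amounts delivered in slot $t$ and the levels at its start by $\theta^t$. Multiply the amounts stored in slot $t$ by $\theta^{t+1}$. Each battery's balance still holds, because it does not both charge and discharge. The amount it draws from the bus is at most $\theta^t$ times the original. The saving is thus at least $\theta^n\ge1/e$ times the original.

Batteries with the same $(P_k/B_k,\,C_k/B_k,\,\eta_k)$ are equivalent to one battery with their combined capacity and speeds. Indeed their schedules can be added, and a combined schedule can be split in proportion to the $B_k$. There remain $O\big((1+n\log(1/\eta_{\min}))\log^2n\big)$ batteries, and the optimum has dropped by a factor of at most $4e$. Apply the second part of Theorem 4.11. □

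### 5.2. Initial Charge and Self-Discharge

To model self-discharge, replace $b_{v,t}$ in (2.1) by $\mu_vb_{v,t}$, where $\mu_v\in(0,1]$ is the fraction retained in one slot.

**Corollary 5.2.** *Suppose every battery starts at a fraction at least $\kappa>0$ of its capacity, and $\mu_v\ge\mu>0$ for all $v$. Then there is a $24L/(\kappa\mu^n)$-competitive algorithm. Here $L$ is computed for the same network with full batteries and no self-discharge.*

*Proof.* The optimum for that ideal network is at least the true optimum. Simulate the reservation algorithm on it, and use the flows $\kappa\mu^ty_{e,t}$ and the levels $b'_{v,t}=\kappa\mu^{t-1}b_{v,t}$. Then
$$\mu_vb'_{v,t}-b'_{v,t+1}\ge\kappa\mu^t(b_{v,t}-b_{v,t+1}),$$
so the saving in slot $t$ is at least $\kappa\mu^t$ times the simulated one. □

The ratio therefore stays logarithmic when the batteries start with a constant fraction of their capacity and retain a constant fraction over the billing period. Proposition 4.2 shows that a factor of order $1/\kappa$ is necessary.

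### 5.3. Separate Peak Charges

Suppose now that $q$ meters are billed separately, at rates $\rho_v>0$. The goal is to maximize $\sum_v\rho_v(D_v-\max_tr_{v,t})$ among solutions that raise no meter's peak. Let $OPT_v$ be the largest reduction possible at meter $v$ in such a solution.

**Theorem 5.3.** *Suppose the network is known and starts full, the peaks are known, and each $OPT_v$ has known positive bounds with ratio at most $\Delta$. Then there is a $24qL$-competitive algorithm. On a fixed network with $N=O(q)$ and $\Delta=n$, every algorithm has ratio at least $\min(\sqrt n/2,\ (q\ln n)/4)$.*

*Proof.* For each meter $v$, simulate the reservation algorithm with weight 1 at $v$ and 0 elsewhere. Average the $q$ schedules and their requests. No peak rises, and the peak of each meter $v$ falls by at least $OPT_v/(24qL)$. The optimum is at most $\sum_v\rho_vOPT_v$.

For the lower bound, one unit battery has lossless unit lines to $q$ meters with $D_v=\rho_v=1$. Each $OPT_v$ lies in $[1/n,1]$. Let $y_{v,t}$ be the amount that a $c$-competitive algorithm sends to $v$ in slot $t$ when all demands are always 1.

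Change this input by making the demand of $v$ zero after slot $\ell$. The optimum is then at least $1/\ell$. The algorithm saves at most $y_{v,\ell}$ at $v$, and at most $1/n$ at all other meters together. Hence $y_{v,\ell}\ge1/(2c\ell)$ whenever $\ell\le n/(2c)$. Summing over $v$ and $\ell$ gives
$$1\ge\frac{q}{2c}H_{\lfloor n/(2c)\rfloor}.$$
If $c\le\sqrt n/2$, the harmonic number is at least $(\ln n)/2$, and so $c\ge(q\ln n)/4$. □

## 6. Conclusion

We have shown that the logarithmic ratio for peak shaving extends from one ideal battery to known, initially charged networks with arbitrary losses, speed limits and cross-charging. The dependence on the horizon, the size of the network and the range of the saving is optimal up to a constant factor in the worst case. The constant 24 has not been optimized, and we have not evaluated the algorithm on demand data. Several questions remain:

- the best leading constant for a fleet on one bus;
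- the ratio for an initially empty fleet on one bus, to which Proposition 4.2 does not apply;
- the exact dependence on strong self-discharge in networks;
- whether reserving only a short distance into the future suffices on fixed networks.
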